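# A Short Derivation of the Sketch Estimator for Two-way and Multi-way Associations

Claude

*Autonomous unpublished manuscript*

*Li and Church estimate word associations from sketches by maximum likelihood. Their main result says that the estimate solves a cubic equation, has an explicit large-sample variance, and is more accurate than Broder's estimator. We give a short, complete proof. One count gives the exact distribution of the sample. The ratio of neighboring probabilities gives the variance, and the Cauchy–Schwarz inequality gives the comparison with Broder.*

*The cubic equation is exact. The Normal limit holds whenever the nominal numbers of sampled and unsampled documents in every cell tend to infinity. The actual mean and variance converge under a mild growth condition, and the multi-way covariance formula holds when the covariance matrix has bounded condition number. These two extra conditions are automatic for fixed positive cell proportions, the setting of the original large-sample argument.*

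## 1 Introduction

How many documents contain two given words? Li and Church (2005) answer this question from the first few entries of the two postings lists. They build a sample contingency table and then find the most likely full table with the known margins.

Their report has no numbered theorems. We take its main theorem to consist of the following claims:

- the equation for the maximum likelihood estimator (MLE), their (4) and (5);
- its conditional and unconditional variances, their (7) and (8), in the large-sample sense of their (34);
- the improvement over Broder's sketch, their (81)–(87);
- the multi-way covariance, their (131) and (136).

We prove all four. We do not address their experimental findings, such as the effect of smoothing or the accuracy of their quadratic approximation.

### 1.1 Earlier Analyses

The original derivation invokes the general asymptotic theory of maximum likelihood. That theory assumes independent observations, and several approximations are used to adapt it to sketches. Table 1 shows what replaces each step. Apart from elementary calculus and probability, we use only Bernstein's inequality for a binomial variable.

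**Table 1.** Steps of the original derivation, with its equation numbers, and their replacements.

| Li and Church (2005) | This paper |
|---|---|
| A partial likelihood replaces an unknown full likelihood, (17)–(18) | An exact count (Section 4) |
| The general MLE theorem, approximate Fisher information, and an appended finite population correction, (34)–(39) | One Taylor expansion, used twice (Sections 5.2–5.3) |
| Order statistics, and two Jensen inequalities treated as equalities, (43)–(53) | A binomial tail bound (Section 5.1) |
| Expansion of a sixth-degree polynomial in four variables, (85)–(87) | One line of Cauchy–Schwarz, with a stronger conclusion (Section 6) |

Li and Church (2007) is the journal version of the report. Cohen and Kaplan (2009), Dasgupta et al. (2015) and Ting (2016, 2017) study set operations on such sketches. In particular, Ting (2017) develops a general theory of when a random sampling threshold can be treated as fixed. Li and König (2011) analyze an MLE for minwise hashing by classical multinomial theory. Kang et al. (2026) relate MLEs with known margins to control variates in exponential families. We need none of these results.

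The individual devices below are classical. Counting the paths of a stopped sample goes back at least to Girshick, Mosteller and Savage (1946). For drawing from an urn until a quota is filled, see Anderson, Sobel and Uppuluri (1980) and Jacobs (2022). Conditioning on margins is the idea behind Fisher's exact test. Obtaining a Normal curve from neighboring probabilities is the de Moivre–Laplace method (Feller, 1968, Chapter VII). Locating an estimator by the sign of a monotone equation is standard (Huber, 1964). Our contribution is to combine these into a direct proof.

### 1.2 Tables and Sketches

There are $D$ documents, whose IDs are a uniformly random permutation of $1,\dots,D$. Word $j$ occurs in a set $\mathrm P_j$ of $f_j$ documents, its postings. The contingency table

$$x=(x_1,x_2,x_3,x_4)=(a,b,c,d)$$

counts the documents containing both words, only the first, only the second, and neither. We know $D$, $f_1=a+b$ and $f_2=a+c$. The tables with these margins are

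$$x(\alpha)=x+(\alpha-a)\varepsilon,\qquad \varepsilon=(1,-1,-1,1).$$

The sketch of word $j$ holds the $k_j$ smallest IDs in $\mathrm P_j$, where $1\le k_j\le f_j$. Let $D_s$ be the smaller of the two last sketch entries. The sketches determine the table $s=(s_1,s_2,s_3,s_4)=(a_s,b_s,c_s,d_s)$ of the first $D_s$ documents.

## 2 Broder's Estimator

Write $U=a+b+c$. The resemblance is $R=a/U$. Broder (1997) estimates it by the fraction of the $k$ smallest IDs in $\mathrm P_1\cup \mathrm P_2$ that lie in both sets. The minwise version (Broder et al., 2000) instead uses the smallest ID under each of $k$ independent permutations. The counts are hypergeometric and binomial, respectively, so the variances are

$$v_B\,\frac{U-k}{U-1}\quad\text{and}\quad v_B,\qquad\text{where}\quad v_B=\frac{R(1-R)}k=\frac{a(b+c)}{kU^2}. \tag{1}$$

## 3 From Sketches to Estimates: The Main Result

Call $\alpha$ *feasible* if $x_i(\alpha)\ge s_i$ for all $i$. The feasible values form an interval $[\alpha_-,\alpha_+]$ with integer endpoints. The MLE $\hat a$ is the feasible integer that maximizes the probability of $s$, with ties resolved upward. The "sample-with-replacement" variant maximizes $\sum_i s_i\log x_i(\alpha)$ over feasible real $\alpha$. Put

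$$p=\min\left(\frac{k_1}{f_1},\frac{k_2}{f_2}\right),\qquad q=1-p,\qquad H=\frac1a+\frac1b+\frac1c+\frac1d .$$

Limits are taken along any sequence of corpora and sketch sizes. A limit *conditional on $D_s$* means that the conditional distribution function, or conditional moment, converges in probability.

**Theorem.**

**(A)** *The equation*

$$g(\alpha)=\frac{f_1-\alpha+1-b_s}{f_1-\alpha+1}\;\frac{f_2-\alpha+1-c_s}{f_2-\alpha+1}\;\frac{D-f_1-f_2+\alpha}{D-f_1-f_2+\alpha-d_s}\;\frac{\alpha}{\alpha-a_s}=1 \tag{2}$$

*reduces to one of degree at most three, and has at most one root in $(\alpha_-,\alpha_++1)$. The MLE is the integer part of this root. If there is no root, the MLE is $\alpha_-$ or $\alpha_+$.*

**(B)** *Suppose $pq\min_i x_i\to\infty$. For the MLE and for its with-replacement variant, $(\hat a-a)/\sigma\Rightarrow \mathrm N(0,1)$, both unconditionally and conditionally on $D_s$, where*

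$$\sigma^2=\frac{q}{pH}=\frac{\max\left(\frac{f_1}{k_1},\frac{f_2}{k_2}\right)-1}{\frac1a+\frac1{f_1-a}+\frac1{f_2-a}+\frac1{D-f_1-f_2+a}}. \tag{3}$$

*The ratio of $(D/D_s-1)/H$ to $\sigma^2$ tends to one in probability. If also $pqD$ is at most a fixed power of $pq\min_i x_i$, then $(\hat a-a)/\sigma$ has mean tending to $0$ and variance tending to $1$, both unconditionally and conditionally on $D_s$.*

**(C)** *If $pq\min_i x_i\to\infty$, then $\hat R=\hat a/(f_1+f_2-\hat a)$ is asymptotically Normal with mean $R$ and variance $v=\sigma^2(f_1+f_2)^2/U^4$. For every table with positive cells, $v/v_B=qV_B$, where*

$$V_B=\frac{k\,(f_1+f_2)^2}{pH\,U^2\,a(b+c)}<\frac{k}{pU}. \tag{4}$$

*Thus $V_B<\max(f_1,f_2)/U<1$ for equal sketches $k_1=k_2=k$, and $V_B<(1+R)/2<1$ for proportional sketches $k_j=2kf_j/(f_1+f_2)$.*

Here $V_B$ is the ratio studied by Li and Church, who omit the favorable factor $q$ and show that $V_B\le1$ for equal sketches. Part (B) allows $p\to0$, $p\to1$, and cells of very different sizes. The multi-way statement is in Section 7.

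## 4 The Exact Likelihood

Fix a table $s$ with total $n$. Call word $j$ *full* if it occurs exactly $k_j$ times in $s$. The table can be observed only if no word exceeds its quota $k_j$ and at least one word is full.

Such a table is observed exactly when the first $n$ documents have table $s$ and the $n$th document contains every full word. The first event has a hypergeometric probability. Given that event, the $n$ documents are in uniformly random order. Hence

$$\Pr(s)=\frac{s_*}{n}\cdot\frac{\prod_i\binom{x_i}{s_i}}{\binom Dn}, \tag{5}$$

where $s_*$ counts the sampled documents containing every full word.

Only the product depends on $a$. So, although $s$ is not hypergeometric given $D_s$, the partial likelihood of Li and Church is proportional to the full likelihood of $s$.

Since $\binom{y}{s_i}\big/\binom{y-1}{s_i}=(1-s_i/y)^{-1}$, the ratio of the likelihoods at $\alpha$ and $\alpha-1$ is $g(\alpha)$. This is their updating formula. Its logarithm is

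$$G(\alpha)=\sum_i\varepsilon_i\,\varphi\!\left(\frac{s_i}{y_i}\right),\qquad \varphi(t)=-\log(1-t),\qquad y=x(\alpha)+(0,1,1,0). \tag{6}$$

On $(\alpha_-,\alpha_++1)$ every term is nonincreasing in $\alpha$, and strictly decreasing if $s_i>0$. The likelihood therefore rises until $G$ crosses zero and falls afterwards. Finally, the numerator and denominator in (2) are monic quartics, so their difference has degree at most three. This proves (A).

For the with-replacement variant, let $G$ be the derivative of the objective. It has the form (6) with $\varphi(t)=t$ and $y=x(\alpha)$, and it is also strictly decreasing. We can thus treat both estimators together.

## 5 How Large Is the Error?

Let $u_i=s_i/x_i$ be the fraction of cell $i$ that is sampled. We show that these four rates are close to $p$, that their alternating sum is nearly Normal, and that the estimation error is nearly a multiple of that sum. Put

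$$\delta=\sqrt{\frac H{pq}},\qquad \eta=pq\,\delta,\qquad \rho=\frac{\max_i|u_i-p|}{\eta},\qquad Z=\frac{u_1-u_2-u_3+u_4}{\eta}.$$

The hypothesis $pq\min_ix_i\to\infty$ says that $\delta\to0$, so we may assume that $\delta$ is small. The definitions give

$$H=\eta\delta,\qquad \sigma=\frac1{p\delta},\qquad p\sigma H=\eta,\qquad |Z|\le4\rho .$$

### 5.1 The Four Sampling Rates

Generate the IDs by ranking independent uniform labels in $[0,1]$. Among $M$ given documents, let $F(t)$ be the fraction with labels at most $t\in[0,1]$. Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2) states that, for $h>0$,

$$\Pr\big(|F(t)-t|\ge h\big)\le2\exp\left(-\frac{Mh^2}{2t(1-t)+2h/3}\right).$$

For $\lambda\ge1$, take $h=\lambda\eta$ and $t=p\pm2h$. Apply the inequality to the four cells and the two postings. Each has $M\ge1/H$, so $Mh^2\ge\lambda^2pq$. Also $t(1-t)\le pq+2h\le3\lambda pq$. Each of the twelve probabilities is therefore at most $2e^{-\lambda/7}$.

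Suppose none of these deviations occurs. Then no word has reached its quota by label $p-2h$, while a word with $k_j/f_j=p$ has reached it by label $p+2h$. Sampling stops between these labels. By monotonicity of $F$, every $u_i$ lies between $p-3h$ and $p+3h$. (If one of the two labels falls outside $[0,1]$, the corresponding bound on $u_i$ is trivial.) Thus

$$\Pr(\rho>3\lambda)\le24e^{-\lambda/7}. \tag{7}$$

Set $K=\delta^{-1/4}$, and call a table *typical* if $\rho\le K$. By (7), the probability of an atypical table vanishes faster than any power of $\delta$.

We need one expansion. Let $\varphi(t)$ be any of $t$, $-\log(1-t)$ and $\log\frac t{1-t}$. Since $K\eta=o(pq)$, we have $\varphi''(t)=O(\varphi'(p)/(pq))$ for $t=p+O(K\eta)$. Taylor's formula and $\sum_i\varepsilon_i=0$ give

$$\sum_i\varepsilon_i\varphi(t_i)=\varphi'(p)\Big(\sum_i\varepsilon_it_i+O(K^2\eta\delta)\Big)\qquad\text{whenever all } t_i=p+O(K\eta). \tag{8}$$

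### 5.2 The Alternating Sum Is Normal

Condition on the sample margins $D_s$, $a_s+b_s$ and $a_s+c_s$. By Markov's inequality, with probability tending to one, the conditional probability of an atypical table is at most $\delta$. Fix such margins and a typical table having them. The estimates below are uniform over these choices.

All tables with these margins are reached by steps $s\mapsto s\pm\varepsilon$. A step changes $Z$ by $\pm H/\eta=\pm\delta$, and changes $\rho$ by at most $\delta$. The tables with $|Z|\le4K$ are at most $8K/\delta$ steps away, so they have $\rho\le9K$.

For these tables, $s_i$ and $x_i-s_i$ are at least $pqx_i/2\ge1/(2\delta^2)$. Changing $s_i$ by $\pm1$ therefore multiplies $\binom{x_i}{s_i}$ by

$$\left(\frac{1-u_i}{u_i}\right)^{\pm1}\big(1+O(\delta^2)\big).$$

A step leaves the full words unchanged, and it changes $s_*\ge s_1$ by a factor $1+O(\delta^2)$. By (5) and (8),

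$$\log\frac{\Pr(s+\varepsilon)}{\Pr(s)}=-\sum_i\varepsilon_i\log\frac{u_i}{1-u_i}+O(\delta^2)=-\delta Z+O(K^2\delta^2). \tag{9}$$

The same step increases $Z^2/2$ by $\delta Z+\delta^2/2$. Over the entire range $|Z|\le4K$, the quantity $\log\Pr(s)+Z^2/2$ thus varies by only $O(K^3\delta)=o(1)$.

So $Z$ lies on a grid of spacing $\delta$, with probabilities proportional to $e^{-Z^2/2+o(1)}$ on $[-4K,4K]$. This interval contains the $Z$-value of every typical table, so it carries conditional probability at least $1-\delta$. Convergence of Riemann sums gives

$$Z\Rightarrow \mathrm N(0,1)\quad\text{conditionally on the sample margins.} \tag{10}$$

Averaging over the margins gives the same limit conditionally on $D_s$, and unconditionally.

### 5.3 Conditional and Unconditional Error

Take a typical table, and evaluate (6) at $\alpha=a+\sigma z$ with $|z|\le5K$. For either estimator, $y_i=x_i(1+\theta_i)$, where

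$$\theta_i=\frac{\varepsilon_i\sigma z}{x_i}+O(H)=O(Kq\delta).$$

Since $u_i=p+O(K\eta)$,

$$\frac{s_i}{y_i}=\frac{u_i}{1+\theta_i}=u_i-\frac{\varepsilon_i\,p\sigma z}{x_i}+O(K^2\eta\delta). \tag{11}$$

These ratios are $p+O(K\eta)<1$. Taking $y=x(\alpha)$ shows that $\alpha$ is feasible. Substituting (11) into (8), and using $p\sigma H=\eta$, we get

$$G(a+\sigma z)=\varphi'(p)\,\eta\,\big(Z-z+O(\delta^{1/2})\big). \tag{12}$$

Thus $G$ changes sign between $z=Z-\delta^{1/4}$ and $z=Z+\delta^{1/4}$. Rounding $\alpha$ to an integer changes $z$ by at most $1/\sigma\le\delta$. Uniformly over typical tables, then,

$$Y:=\frac{\hat a-a}{\sigma}=Z+o(1). \tag{13}$$

Together, (10) and (13) give both Normal limits in (B).

The ratio $D_s/D$ is a weighted average of the $u_i$, so it equals $p+o(pq)$ on typical tables. Hence $D/D_s-1=(1+o(1))\,q/p$, which gives the conditional form of the variance formula.

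### 5.4 Bias and Variance

It remains to pass from distributions to moments. On typical tables, $|Y|\le4\rho+1$. On every table, both $\hat a-a_s$ and $a-a_s$ lie in $[0,D-D_s]$, and

$$D-D_s\le D(q+\rho\eta)\le qD(1+\rho).$$

So $|Y|\le pqD(1+\rho)$ always.

Under the extra hypothesis in (B), $pqD$ is at most a fixed power of $1/\delta$. By (7), the atypical tables then contribute $o(1)$ to $\mathrm E(Y^4)$, and the typical tables contribute $O(1)$. Hence $\mathrm E(Y^4)$ is bounded, and $\mathrm E(Y^4\mid D_s)$ is bounded in probability. Convergence in distribution with bounded fourth moments implies convergence of the first two moments. This completes (B).

## 6 Compare the MLE with Broder's Sketch

Since $f_1+f_2=(b+c)+a+a$, the Cauchy–Schwarz inequality gives

$$(f_1+f_2)^2\le\Big(\frac1a+\frac1b+\frac1c\Big)\Big(a(b+c)^2+ba^2+ca^2\Big)<H\,a(b+c)\,U. \tag{14}$$

This is the inequality in (4). The identity $v/v_B=qV_B$ follows from (1) and (3). The two special cases follow by substituting $p=k/\max(f_1,f_2)$ and $p=2k/(f_1+f_2)$.

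To see that $v$ is the asymptotic variance of $\hat R$, write

$$\hat R-R=\frac{(f_1+f_2)\,\sigma Y}{U(U-\sigma Y)},$$

and note that $\sigma/U\le\sigma H=q\delta\to0$. This proves (C).

In both special cases $p\ge k/U$, so $q\le(U-k)/(U-1)$. By (1), $V_B$ therefore also bounds the ratio of $v$ to the variance of Broder's original one-permutation estimator.

## 7 Extension to Multi-way Associations

### 7.1 Multi-way Tables

Fix $m\ge2$ words. There is now one cell for each subset of the words. Define $D_s$ and $p$ by minima over all $m$ words, and let $H=\sum_i1/x_i$ over all $2^m$ cells.

Let $\mathbf X_1$ list the cells whose subset $S$ contains at least two words. Given the margins, these cells determine the others. Adding one to cell $S$ subtracts one from each cell $\{j\}$ with $j\in S$, and adds $|S|-1$ to the cell with no words. Let $\mathbf B$ have these moves as its columns. Each column sums to zero, and $\mathbf B=\varepsilon$ when $m=2$. Put

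$$\mathbf I=\mathbf B^{\mathrm T}\operatorname{diag}(1/x_i)\,\mathbf B .$$

In the notation of Li and Church, $\mathbf B$ is an identity block stacked on $-\mathbf A_2^{-1}\mathbf A_1$. Thus $\mathbf I$ is the matrix inverted in their (131) and (136).

Their two estimators, defined by their programs (117) and (120), maximize the concave functions

$$Q(y)=\sum_i\sum_{j=0}^{s_i-1}\log(y_i-j)\qquad\text{and}\qquad Q(y)=\sum_is_i\log y_i$$

over real tables $y\ge s$ with the known margins.

**Theorem (continued). (D)** *Suppose $pq\min_ix_i\to\infty$ and $\mathbf I$ has bounded condition number. For either estimator,*

$$\sqrt{p/q}\;\mathbf I^{1/2}\,(\hat{\mathbf X}_1-\mathbf X_1)$$

*tends to a standard Normal vector, both unconditionally and conditionally on $D_s$. The asymptotic covariance is therefore $(1/p-1)\mathbf I^{-1}$, or equivalently $(D/D_s-1)\mathbf I^{-1}$. Under the extra hypothesis in (B), the first two moments converge as well.*

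The condition on $\mathbf I$ is vacuous for $m=2$. It also holds whenever the proportions $x_i/D$ stay bounded away from zero, since all eigenvalues of $\mathbf I$ are then of order $1/D$.

### 7.2 The Covariance Matrix

Define $\delta,\eta,\sigma,\rho,K$ as before, and put

$$Z=\mathbf B^{\mathrm T}u/\eta,\qquad \mathbf J=\mathbf I/H.$$

Then $|Z|\le C\rho$ for a constant $C$. No row of $\mathbf B$ is zero, so the trace of $\mathbf J$ lies between two positive constants. By hypothesis, so do its eigenvalues.

The proof of (5) is unchanged. The bound (7) holds with $4(2^m+m)$ in place of 24, and (8) holds with any column of $\mathbf B$ in place of $\varepsilon$.

Condition on the sample margins as in Section 5.2. Adding column $l$ of $\mathbf B$ to $s$ changes $Z$ by $\delta$ times column $l$ of $\mathbf J$. The calculation (9) shows that it changes $\log\Pr(s)$ by $-\delta Z_l+O(K^2\delta^2)$. It changes $\frac12Z^{\mathrm T}\mathbf J^{-1}Z$ by $\delta Z_l+O(\delta^2)$.

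Starting from a typical table, every table with the same margins and $|Z|\le CK$ is reached in $O(K/\delta)$ such steps or their inverses. Along the way $\rho=O(K)$. The probabilities of these tables are therefore proportional to

$$\exp\left(-\tfrac12Z^{\mathrm T}\mathbf J^{-1}Z+o(1)\right),$$

on a lattice of mesh $O(\delta)$. By Riemann sums, $\mathbf J^{-1/2}Z$ is asymptotically standard Normal, conditionally and unconditionally.

Next we locate the maximizer. For the second objective, $\partial Q/\partial y_i=s_i/y_i$. For the first, comparison with an integral gives

$$-\log\Big(1-\frac{s_i}{y_i+1}\Big)\le\frac{\partial Q}{\partial y_i}=\sum_{j=0}^{s_i-1}\frac1{y_i-j}\le-\log\Big(1-\frac{s_i}{y_i}\Big).$$

In both cases the derivative is $\varphi(s_i/(y_i+O(1)))$, with the corresponding $\varphi$ from Section 4. Apply (11) with $(\mathbf Bz)_i$ in place of $\varepsilon_iz$. For typical $s$ and $|z|=O(K)$, the table $x+\sigma\mathbf Bz$ is feasible, and (8) gives

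$$\mathbf B^{\mathrm T}\nabla Q(x+\sigma\mathbf Bz)=\varphi'(p)\,\eta\,\big(Z-\mathbf Jz+O(\delta^{1/2})\big).$$

On the sphere of radius $\delta^{1/4}$ about $\mathbf J^{-1}Z$, this gradient points strictly inward. By concavity, every maximizer lies inside the sphere. Hence

$$\frac{\hat{\mathbf X}_1-\mathbf X_1}{\sigma}=\mathbf J^{-1}Z+o(1).$$

Multiplying by $\mathbf J^{1/2}$ gives the stated limit. As before, $D/D_s-1=(1+o(1))\,q/p$ on typical tables.

Finally, the normalized error is $O(1+\rho)$ on typical tables, and $|\hat x_i-x_i|\le D-D_s$ on all tables. The fourth-moment bound of Section 5.4 therefore applies to each coordinate. This proves (D).

## 8 Conclusion

The analysis of the sketch estimator rests on the counting formula (5). Varying the unknown table by one step gives the cubic equation. Varying the sample table by one step gives the Normal limit for large cells, with the finite population correction already included. The same steps apply to several words under the stated matrix condition.

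For resemblance, Cauchy–Schwarz shows that the asymptotic variance is smaller than Broder's whenever the cells are positive and the sketches are equal or proportional with the same total size. With proportional sketches, the ratio is below $(1+R)/2$.

## References

K. Anderson, M. Sobel, and V. R. R. Uppuluri. 1980. Multivariate hypergeometric and multinomial waiting times. Technical report, Department of Statistics, Stanford University.

S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

A. Z. Broder. 1997. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, pages 21–29.

A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. 2000. Min-wise independent permutations. *Journal of Computer and System Sciences*, 60(3):630–659.

E. Cohen and H. Kaplan. 2009. Leveraging discarded samples for tighter estimation of multiple-set aggregates. arXiv:0903.0625.

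A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. 2015. A framework for estimating stream expression cardinalities. arXiv:1510.01455.

W. Feller. 1968. *An Introduction to Probability Theory and Its Applications*, volume 1. Wiley, third edition.

M. A. Girshick, F. Mosteller, and L. J. Savage. 1946. Unbiased estimates for certain binomial sampling problems with applications. *Annals of Mathematical Statistics*, 17(1):13–23.

P. J. Huber. 1964. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1):73–101.

B. Jacobs. 2022. Urns & tubes. *Compositionality*, 4(4).

K. Kang, K. Wang, D. Zhang, R. Pratap, B. D. Verma, and B. H. W. Wong. 2026. It's all in the (exponential) family: An equivalence between maximum likelihood estimation and control variates for sketching algorithms. arXiv:2601.22378.

P. Li and K. W. Church. 2005. Using sketches to estimate two-way and multi-way associations. Technical Report TR-2005-115, Microsoft Research.

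P. Li and K. W. Church. 2007. A sketch algorithm for estimating two-way and multi-way associations. *Computational Linguistics*, 33(3):305–354.

P. Li and C. König. 2011. Accurate estimators for improving minwise hashing and b-bit minwise hashing. arXiv:1108.0895.

D. Ting. 2016. Towards optimal cardinality estimation of unions and intersections with sketches. In *Proceedings of KDD*.

D. Ting. 2017. Adaptive threshold sampling. arXiv:1708.04970.
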